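# How Much Can a Fixed Mixture Gain? A Sharp Local Ceiling for Reinforcement Learning with an Aligned Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that averages reinforcement learning (RL) and on-policy distillation (OPD) pays for both signals, so it affords $K$ updates where RL affords $N$. Recent work certifies modest gains for such a mixture over both tuned pure methods. We ask how large the ratio of regrets can be. We work near the optimum of a tabular binary-action model with a fixed teacher weight. The teacher is *aligned*: at no state does its mean error point against the student's initial error.

The largest ratio is $\Lambda=(1-\sqrt{K/N})^{-2}$ in two limits. The first is the two-stage model with a constant mixed rate, $K/N\ge1/2$, growing budgets, and regret that is not exponentially small in $K$. The second covers all acyclic processes and prescribed schedules as steps become small, for $K/N\ge1/10$. On trees with $K/N\ge1/2$, the bound $25\Lambda$ holds at every finite budget. At $K/N=4/5$, the ceiling is about $89.7$.

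The matching examples have noise-free rewards and defeat adaptive pure methods. One rests on a sharp threshold for a response of $T$ balanced tokens: RL needs about $T$ updates, while a mixture with teacher weight $w$ needs at most about $(1-w)^2T$. Without alignment, no ceiling depending only on $K/N$ exists.

## 1 Introduction

On-policy distillation gives a student teacher targets at the states the student visits (Agarwal et al., 2024). Its updates have little noise, but they lead to the teacher's errors. RL leads to the optimum through noisier updates. Averaging the two directions trades one defect against the other, at the price of a second query per episode.

Anonymous (2027), which we call the *source paper*, shows that this trade can pay. In a local two-stage model, a fixed mixture beats tuned RL and tuned OPD even when they spend their savings on extra updates. The certified percentage reductions it reports are 1.4% and 8%. We study the question those certificates raise: *at equal cost, by what factor can a fixed mixture beat the better pure method?*

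**The missing limit.** A sufficient condition cannot say whether a small gain reflects the analysis, the example, or the method. Deciding this takes a lower bound on the regret of every mixture and an example that meets it.

**Our contribution.** We give both, and the answer depends only on costs. Suppose the mixture affords a fraction $\kappa$ of RL's updates. A teacher weight $w$ multiplies the variance of the RL signal by $(1-w)^2$. Pure RL can multiply it by about $\kappa$ by taking more and smaller steps. A useful weight must therefore exceed about $1-\sqrt\kappa$, and it leaves a fraction $w^2$ of OPD's regret. This gives

$$\Lambda(\kappa)=(1-\sqrt\kappa)^{-2}.$$

**Our analytical setting.** We keep the source paper's objective, estimators, costs, and sampled-coefficient reference model, and allow any finite acyclic process with binary actions. All ceilings assume an aligned teacher. Results transfer to the nonlinear learner at sufficiently small scale.

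**The technical challenge.** RL takes one episode per update, uses one rate for all states, and may have only $1.25$ updates per mixed update. Errors at later states also inject noise into earlier ones. We construct RL schedules that control all of these coupled moments at once.

**What we find.**

1. **A ceiling holds at every response length.** For small steps, the advantage is at most the larger of $2$ and approximately $\Lambda(\kappa)$. On trees with $\kappa\ge1/2$, it is at most $25\Lambda(\kappa)$ with no small-step condition (Theorem 4.1).
2. **The ceiling is exact in the two-stage model.** This holds for constant rates, $\kappa\ge1/2$, growing budgets, and regret that is not exponentially small (Theorem 4.2). An explicit instance at the source paper's costs has advantage above $23$.
3. **Clean rewards suffice to reach it.** The gain comes from action sampling. On long balanced responses, sampling creates a sharp budget threshold for RL, which mixing lowers (Theorem 4.3).
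4. **Two conditions change the answer.** Balanced two-stage models never give a factor of $3.5$ (Proposition 4.4). A teacher that overshoots the optimum can give an unbounded factor (Proposition 4.5).

**Scope and limitations.** The results are local and tabular, and we run no experiments. The examples with large gains need very accurate teachers. The source paper's main numerical instances overshoot at the second state, so our ceilings cover them only after averaging over the sign of the teacher error.

## 2 Related Work

Table 1 lists the closest analyses.

| Work | Setting | Central result | Comparison focus |
|---|---|---|---|
| Anonymous (2027) | Two-stage RL and OPD | Sufficient conditions for a mixed advantage | Tuned pure methods; equal cost |
| Chayti et al. (2021) | Weighted gradient averaging | Bias–variance upper bounds | Training alone; equal iterations |
| Safaryan et al. (2023) | Supervised distillation | Partial variance reduction | Noise neighborhood of SGD |
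| Jiang et al. (2026) | Reward plus distillation | Gradient conflict and imbalance | Training stability |
| **This paper** | **Local acyclic RL and OPD** | **Ceiling and matching examples** | **Largest regret ratio; equal cost** |

Table 1: Related analyses. Models and access assumptions differ.

**Teacher-guided learning.** The variance factor $(1-w)^2$ and bias factor $w^2$ appear in the upper bounds of Chayti et al. (2021), and in model averaging (Grimberg et al., 2021). We use them in a lower bound with an exact dependence on cost. From the source paper we take the moment method, the teacher floor, and the idea of optimizing each coordinate's rate separately. Its Proposition A.4 shows that sampling can favor mixing without reward noise, for one update at a shared rate and unequal cost. Zhong et al. (2026) study how pure OPD can transiently pass its teacher in a two-decision model.

**Finite-budget analysis.** Trading step size against the number of samples is familiar from minibatch scaling (Goyal et al., 2017). We need a version without minibatches and with a noninteger ratio. Han & Yang (2026) and Wei et al. (2026) analyze the noise of a single policy-gradient estimate. Huang et al. (2026) find a critical horizon caused by vanishing gradients. Our threshold concerns a whole run, and the mean gradient at each position does not shrink with length.

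## 3 Problem Setup

### Rewards and Teacher Targets

Take finitely many ordered, reachable states. An episode starts at a random prompt state. At state $s$ it draws a binary action $B_s$, which determines a later state or ends the episode. The process is a *tree* if each state has a unique prompt and action history. In the *two-stage model*, action one at state 1 leads to state 2, and every other action ends the episode.

Let $p_s^\star\in(0,1)$ be the optimal probability of action one, and put $v_s=p_s^\star(1-p_s^\star)$. The student uses $p_s=\mathrm{sigmoid}(\mathrm{logit}\,p_s^\star+\theta_s)$. Let $A_s$ indicate a visit and put $b_s=B_s-p_s$. Give each action the logarithm of twice its optimal probability as reward, with a unit KL penalty toward the uniform policy. The regularized return from $s$ and the regret are

$$G_s=-\sum_{t\ge s}A_t\{\theta_tb_t+\mathrm{KL}(p_t\|p_t^\star)\},\qquad \mathcal L(\theta)=\mathbb E_\theta\sum_sA_s\mathrm{KL}(p_s\|p_s^\star).$$

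The student starts at $\theta_0=\varepsilon X_0$, and the teacher has probabilities $q_s=p_s^\star+\varepsilon v_sh_s$. Fresh reward noise is $\varepsilon\zeta$, where $\zeta$ is bounded, centered, independent, and has variance $\nu$. The two directions are

$$\widehat g_s=A_sb_s\{G_s-\mathbb E_\theta[G_s\mid A_s=1]+\varepsilon\zeta\},\qquad \widehat u_s=A_s(q_s-p_s).$$

An update adds $\lambda(r\widehat g+w\widehat u)$, where $r=1-w$. RL has $w=0$ and OPD has $w=1$. With two stages, these are equations (5)–(6) of the source paper.

**One performance criterion.** Dividing by $\varepsilon$ and letting it vanish gives the *reference model*

$$X_s'=X_s+\lambda A_s\Big\{r\,b_s\Big(\zeta-\sum_{t\ge s}A_tb_tX_t\Big)+wv_s(h_s-X_s)\Big\},\tag{1}$$

with actions drawn from $p^\star$ and $b_s=B_s-p_s^\star$. Put $d_s=\mathbb EA_s$ and $H_s=d_sv_s$. The *risk* of a run is $\frac12\sum_sH_s\mathbb EX_s^2$ at its last iterate, and $R_0$ is the initial risk. For a fixed instance and budget, regret equals $\varepsilon^2$ times risk, up to $O(\varepsilon^3)$ (Lemma A.2).

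**Costs and comparison classes.** A rollout, a reward, and a teacher query cost $c_0,c_R,c_D$. Budget $\mathcal B$ buys $N=\lfloor\mathcal B/(c_0+c_R)\rfloor$ RL updates or $K=\lfloor\mathcal B/(c_0+c_R+c_D)\rfloor\ge1$ mixed updates. It buys at least $K$ OPD updates. Put $\kappa=K/N$.

A *fixed mixture* has one weight $w\in(0,1)$ and prescribed rates $\lambda_0,\dots,\lambda_{K-1}\in[0,2]$. Its risk is $R_M$, which we assume positive. Let $R_R$ and $R_D$ be the infimal risks of affordable prescribed RL and OPD schedules, with rates in $[0,2]$ and $[0,4]$ respectively.

A superscript $\mathrm{fb}$ also allows rates chosen from the history before each episode. Zero rates implement stopping. Define

$$\mathrm{Adv}=\frac{\min\{R_R,R_D\}}{R_M}\ \ge\ \mathrm{Adv}^{\mathrm{fb}}=\frac{\min\{R_R^{\mathrm{fb}},R_D^{\mathrm{fb}}\}}{R_M}.$$

We bound $\mathrm{Adv}$ from above and $\mathrm{Adv}^{\mathrm{fb}}$ from below, so each result covers both classes.

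**Aligned teachers.** The bounded vector $h$ may be drawn once, independently, before training. Risks then average over it. The teacher is *aligned* if

$$X_{0,s}\,\mathbb Eh_s\ge0\quad\text{for every }s.$$

This includes a teacher that corrects part of each student error, and any teacher with centered random error.

## 4 Central Result: A Square-Root Ceiling

### A Bound for Any Response Length

We measure the size of the mixed steps by

$$\delta=\max_k\max\{\lambda_k\max_sH_s,\ \lambda_k^2\beta\},\qquad \beta=\max_{\text{episodes}}\sum_sA_sH_sb_s^2 .$$

On a tree, $\delta$ is at most the largest prompt probability (Appendix B.1). Training on many equally likely prompts therefore makes it small.

**Theorem 4.1 (Finite-budget ceiling).** *Let the teacher be aligned and $K<N$. Every fixed mixture satisfies the following.*

*(a) If $\delta\le1/5$ and $e^{5\delta}\kappa<1$, then $\mathrm{Adv}\le\max\{2,\Lambda(e^{5\delta}\kappa)\}$.*

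*(b) On a tree, for any $\delta$, $\mathrm{Adv}\le100\max\{1,K/(N-K)\}^2$.*

**Interpretation.** Neither bound involves the reward noise or the size of the errors. For $\kappa\ge1/10$, the maximum in (a) is its second term. For $\kappa\ge1/2$, the bound in (b) is at most $25\Lambda(\kappa)$. The source paper's costs $(3,1,1)$ and $(0,1,1)$ give $\Lambda(4/5)\approx89.7$ and $\Lambda(1/2)\approx11.7$.

**Proof mechanism: three ingredients.** Let $f(z)$ be the risk of the mixed schedule with $h=0$ and the variance of the RL signal multiplied by $z$.

1. *Mixed risk:* alignment gives $R_M\ge\max\{f(r^2),w^2R_D\}$.
2. *Imitation by RL:* splitting steps gives $R_R\le2f(z)$ for some $z<1$, which is close to $\kappa$ when $\delta$ is small.
3. *Two cases:* if $r^2\ge z$, RL is within a factor of two. Otherwise $w>1-\sqrt z$, and OPD is within a factor $\Lambda(z)$.

### The Exact Limit in the Two-Stage Model

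With a single prompt, $\delta$ need not be small. A separate argument gives the exact constant for the constant-rate mixtures of the source paper's main theorem.

**Theorem 4.2 (Sharp two-stage ceiling).** *Consider constant-rate mixtures in the two-stage model, with $1/2\le\kappa<1$.*

*(a) Let the teacher be aligned, $K\ge2$, $\gamma>0$, and $(1+\gamma)\kappa<1$. Then*

$$\min\{R_R,R_D\}\le\Lambda((1+\gamma)\kappa)\,R_M+Ke^{-\gamma^2K/4}R_0.$$

*Hence $\limsup\mathrm{Adv}\le\Lambda(\kappa)$ along any sequence of such instances with $K=\kappa N\to\infty$ and $R_M\ge e^{-o(K)}R_0$.*

*(b) For rational $\kappa$ and every $w\in(1-\sqrt\kappa,1)$, one such sequence has $\nu=0$, a deterministic teacher, and $\liminf\mathrm{Adv}^{\mathrm{fb}}\ge w^{-2}$.*

Letting $w\downarrow1-\sqrt\kappa$ shows that the two parts match. In the example, one action at the second state is rare. The teacher is exact there and halves the student's error at the first state.

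At costs $(3,1,1)$ and budget $20{,}000$, Appendix C.2 gives an instance with $\mathrm{Adv}^{\mathrm{fb}}>23$. Its teacher's risk is about $e^{-26}R_0$.

### What Long Responses Change

Rare actions are not needed. The *length-$T$ process* has states $1,\dots,T$, visits all of them in order, and has $p_t^\star=1/2$. Each position has one logit, shared across prefixes.

**Theorem 4.3 (A length threshold).** *In the length-$T$ process, the following hold.*

*(a) Let $\gamma\in(0,1)$, $\ell=\lceil2/\gamma\rceil$, $T\ge4\ell/\gamma$, and $N\le(1-\gamma)T$. Then, even with no cap on rates,*

$$R_R^{\mathrm{fb}}\ge(\gamma/4)^\ell X_{0,T}^2/8.$$

*(b) Let $\nu=0$, and let $h$ be deterministic with $h_t=0$ for $t>1$. For $w\in[0,1)$ and constant rate $4a\in(0,2]$, the risk after $K$ updates satisfies*

$$\sqrt{8R_M}\le w|h_1|+\|X_0\|\exp\{-a(K-r\sqrt{KT})+a^2K/2\}.$$

*(c) For rational $\kappa\in(0,1)$ and $w\in(1-\sqrt\kappa,1)$, there are aligned instances with $\nu=0$, $K=\kappa N$, and $T\to\infty$ for which $\delta\to0$ and $\liminf\mathrm{Adv}^{\mathrm{fb}}\ge w^{-2}$.*

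**Reading the threshold.** With $(1-\gamma)T$ updates, every RL rule keeps risk at least a constant times $X_{0,T}^2$. Part (b), with $w=0$ and $a=T^{-2/3}$, shows that $(1+\gamma)T$ updates remove almost all of the initial risk. The mixture needs only $(1+\gamma)(1-w)^2T$ updates to reach the level of its bias. By (c), the constant in Theorem 4.1(a) cannot be lowered as $\delta\to0$, for any rational $\kappa\ge1/10$.

### When the Ceiling Is Lower, and When It Fails

The source paper also uses an *additive reference* (its equation (26)). That model replaces sampled coefficients by their means and freezes the update covariance at the optimum.

**Proposition 4.4 (Weak sampling variation).** *Consider the two-stage model with a deterministic aligned teacher, any budget, and any fixed mixture.*

*(a) If $p_1^\star=p_2^\star=1/2$, then $\mathrm{Adv}<7/2$.*

*(b) In the additive reference, $\mathrm{Adv}\le2$, and $\mathrm{Adv}\le1$ when $\nu=0$.*

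Thus mean coefficients predict no advantage in the clean-reward instances whose true advantage approaches $\Lambda(\kappa)$.

**Proposition 4.5 (Alignment cannot be dropped).** *There is an absolute $c>0$ such that, for all $2\le K\le N$, some two-stage instance with $\nu=0$ and $0<h_1<X_{0,1}$ has a constant-rate mixture with $\mathrm{Adv}^{\mathrm{fb}}\ge cK$.*

Here the teacher overshoots at the second state by an amount tuned to cancel the student's error. Such a gain depends on the sign of $h$. Applying Theorem 4.1 to a uniform choice between $h$ and $-h$ shows that its bounds hold for at least one of the two.

## 5 Discussion

Near the optimum and with an aligned teacher, a fixed mixture acts as variance reduction that RL could also buy with more updates. Costs set the smallest useful teacher weight, and the bias at that weight sets the ceiling. Large gains need strong sampling variation, such as that from rare actions or long responses. They do not need noisy rewards.

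The ceiling is specific to fixed weights. In the instance of Theorem 4.3(c), one OPD update at rate four copies the teacher. Each later RL update at rate two then halves the remaining error.

We have not determined the exact constant outside the regimes of Theorems 4.1(a) and 4.2. Larger action sets and general shared parameters also remain open.

## Appendix Roadmap

Appendix A supplies the common tools. Appendices B, C, and D prove Theorems 4.1, 4.2, and 4.3. Appendix E proves the two propositions. Inequalities between vectors or matrices are entrywise.

## A Moments and Comparison Tools

### A.1 Exact Second Moments

Rewrite (1) as

$$X_s'=X_s+\lambda A_sv_s(wh_s-X_s)+\lambda rA_s\xi_s,\qquad \xi_s=b_s\zeta-(b_s^2-v_s)X_s-b_s\sum_{t>s}A_tb_tX_t.$$

Condition on the past, on $h$, and on $A_s=1$. Each term of $\xi_s$ is centered. Distinct terms are uncorrelated, because their product contains either $\zeta$ or a last score $b_t$ that is centered given all earlier draws. Also $\mathrm{Var}(b_s^2)=v_s(1-4v_s)$.

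Add a last index $\dagger$ for reward noise, with $H_\dagger=0$. Put $U_s=\mathbb EX_s^2$, $U_\dagger=\nu$, and $P_s=\mathbb E[h_sX_s]$. Define a strictly upper triangular matrix $O\ge0$ by

$$O_{st}=v_t\,\mathbb E[A_sb_s^2A_t]\quad(s<t<\dagger),\qquad O_{s\dagger}=H_s.$$

For $z\in[0,1]$, let $M_z(\lambda)$ have off-diagonal part $z\lambda^2O$, last diagonal entry one, and other diagonal entries

$$1-2\lambda H_s+\lambda^2H_s\{v_s+z(1-4v_s)\}.\tag{2}$$

Squaring the update and averaging gives

$$U'=M_{r^2}(\lambda)U+S,\qquad P_s'=(1-\lambda H_s)P_s+\lambda wH_s\mathbb Eh_s^2,\tag{3}$$

where $S_\dagger=0$ and

$$S_s=2\lambda wH_s(1-\lambda v_s)P_s+\lambda^2w^2H_sv_s\mathbb Eh_s^2.$$

For RL this reads $U'=M_1(\lambda)U$. That identity also holds conditionally on the past, so it applies to feedback rates one step at a time.

Expression (2) equals $1-d_s+d_s(1-\lambda v_s)^2+z\lambda^2H_s(1-4v_s)$. Hence $M_z(\lambda)$ is nonnegative, affine in $z$, and nondecreasing in $z$. Its diagonal entries are at most one when $\lambda\le2$. For the mixed schedule, define

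$$f(z)=\tfrac12H^\top M_z(\lambda_{K-1})\cdots M_z(\lambda_0)U_0.$$

This is a polynomial with nonnegative coefficients.

### A.2 A Lower Bound for Every Mixture

**Lemma A.1.** *For an aligned teacher,*

$$R_M\ge f(r^2)+w^2\{R_D-f(0)\}\quad\text{and}\quad R_M\ge\max\{f(r^2),w^2R_D\}.\tag{4}$$

*Consequently, if $R_R\le Cf(z)+E$ for some $z\in(0,1)$ and $C,E\ge0$, then*

$$\min\{R_R,R_D\}\le\max\{C,\Lambda(z)\}R_M+E.\tag{5}$$

*Proof.* Run OPD with the mixed schedule, which it can afford. Superscripts $M$ and $D$ denote the two runs. Alignment gives $P_0\ge0$. Induction in (3) then gives $P^M_k\ge wP^D_k\ge0$, so $S^M_k\ge w^2S^D_k\ge0$.

Unroll (3). The initial vector contributes $f(r^2)$ to the mixed risk and $f(0)$ to the OPD risk. The vectors $S_k$ propagate through $M_{r^2}$ in the mixed run and through $M_0\le M_{r^2}$ in the OPD run. So if they contribute $\Sigma\ge0$ to the OPD risk, they contribute at least $w^2\Sigma$ to the mixed risk. Thus

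$$R_M\ge f(r^2)+w^2\Sigma,\qquad R_D\le f(0)+\Sigma.$$

Together with $f(r^2)\ge f(0)$, these prove (4).

If $r^2\ge z$, then $f(z)\le f(r^2)\le R_M$. Otherwise $w>1-\sqrt z$, and $R_D\le\Lambda(z)R_M$. This proves (5). □

### A.3 Transfer to the Nonlinear Learner

**Lemma A.2.** *Fix an instance, an update cap, and a rate cap. There is $C$ such that, for all small $\varepsilon$, each prescribed schedule has regret within $C\varepsilon^3$ of $\varepsilon^2$ times its risk. Each pure feedback rule has regret at least $\varepsilon^2$ times the corresponding $R^{\mathrm{fb}}$, minus $C\varepsilon^3$.*

*Proof.* Run the nonlinear and reference processes with the same prompts, the same noise, and the same uniform variable at each state. Give the reference the rates chosen by the nonlinear run. These are fixed before each episode, so they form a feedback rule for the reference. A prescribed schedule stays prescribed.

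We have $\mathrm{KL}(p_s\|p_s^\star)\le\theta_s^2/8$ and $|p_s-p_s^\star|\le|\theta_s|/4$. Induction therefore bounds $\theta_k/\varepsilon$ and $X_k$ by a constant, uniformly over rules. It follows that all actions agree with probability $1-O(\varepsilon)$.

On that event the scaled update differs from the affine map (1) by $O(\varepsilon)$. Hence $\|\theta_k/\varepsilon-X_k\|=O(\varepsilon)$ at every step. Finally, $\mathcal L(\theta)=\frac12\sum_sH_s\theta_s^2+O(\|\theta\|^3)$. □

In plain language, every ceiling holds for actual regret up to $O(\varepsilon^3)$. Every strict advantage in a fixed instance persists at all sufficiently small scales.

## B Proof of Theorem 4.1

### B.1 Coupling Between States

We first show that

$$O^2\le\beta O.\tag{6}$$

Set $A_\dagger=v_\dagger=1$, so that the formula for $O_{st}$ also covers $t=\dagger$. For $s<u<t$, the Markov property at $u$ gives

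$$O_{su}O_{ut}=v_t\,\mathbb E[A_sb_s^2\cdot A_uH_ub_u^2\cdot A_t].$$

Summing over $u$ proves (6).

On a tree, fix an episode. At a visited state $u$, let $x=|b_u|$ be the probability of the action not taken. Then

$$H_ub_u^2=d_ux\cdot x^2(1-x)\le\tfrac4{27}d_ux.$$

The probability of the history falls from $d_u$ to $d_u(1-x)$ at this state. The terms $d_ux$ therefore sum to at most $\bar d$, the largest prompt probability. Hence $\beta\le4\bar d/27$. Since $H_s\le\bar d/4$ and $\lambda_k\le2$, also $\delta\le\bar d$.

### B.2 Replacing Mixed Updates by Random Blocks

**Lemma B.1.** *Let $j\ge1$ and $K\tau$ be integers, with $\tau\in[0,1]$ and $K(j+\tau)\le N$. Independently replace each mixed update $k$ by a block of RL updates. The block has length $j+1$ with probability $\tau$ and length $j$ otherwise. If its expected moment matrix is at most $M_z(\lambda_k)$ for every $k$, then $R_R\le2f(z)$.*

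*Proof.* Independence and nonnegativity bound the expected risk of the random schedule by $f(z)$. Its length is $Kj+\mathrm{Bin}(K,\tau)$. A binomial variable with integer mean has that mean as its median (Kaas & Buhrman, 1980). So the schedule is affordable with probability at least $1/2$. Risks are nonnegative, so some affordable realization has risk at most $2f(z)$. That realization is a prescribed schedule. □

### B.3 Small Steps

Put $m=N/K$ and $z=e^{5\delta}/m<1$. Replace a mixed rate $\lambda$ by $n$ RL updates at rate

$$\alpha=(1+2\delta)\lambda/m\le\lambda,$$

where $n\in\{\lfloor m\rfloor,\lceil m\rceil\}$ has mean $m$. Then $m\alpha^2\le e^{-\delta}z\lambda^2$ and $\mathbb En(n-1)\le m^2$. We show that $\mathbb EM_1(\alpha)^n\le M_z(\lambda)$.

**Step 1: diagonal entries.** Drop the state index and put $x=2\alpha H-\alpha^2H(1-3v)$. Then $0\le x\le\min\{1,2\alpha H\}$. From $(1-x)^n\le1-nx+\binom n2x^2$,

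$$\mathbb E(1-x)^n\le1-2m\alpha H+2(m\alpha H)^2+m\alpha^2H(1-3v).$$

Since $\lambda H\le\delta$ and $(1+2\delta)^2\le2$, the second and third terms sum to at most $-2\lambda H$. The last term is at most

$$z\lambda^2H(1-3v)\le\lambda^2H\{v+z(1-4v)\}.$$

The total is at most (2).

**Step 2: off-diagonal entries.** We have $M_1(\alpha)\le I+\alpha^2O$. By (6), the off-diagonal part of $M_1(\alpha)^n$ is at most

$$\sum_{i\ge1}\binom ni\alpha^{2i}\beta^{i-1}O\le n\alpha^2(1+\alpha^2\beta)^{n-1}O\le n\alpha^2e^\delta O.$$

The last inequality uses $(n-1)\alpha^2\beta\le m\alpha^2\beta\le\lambda^2\beta\le\delta$. The expectation is at most $z\lambda^2O$.

Lemma B.1 and (5) prove part (a). □

### B.4 Arbitrary Steps on a Tree

We claim that, for $\lambda\in[0,2]$,

$$M_1(3\lambda/5)^2\le M_{4/5}(\lambda).\tag{7}$$

Put $\alpha=3\lambda/5$. Since $\beta\le4/27$, the off-diagonal part on the left is at most

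$$(2\alpha^2+\alpha^4\beta)O\le0.36(2+1.44\cdot4/27)\lambda^2O\le0.8\lambda^2O.$$

A diagonal entry of $M_1(\alpha)$ is $1-\lambda Hg$, where $g=1.2-0.36\lambda(1-3v)$ lies in $[0,1.2-0.09\lambda]$. The right diagonal entry of (7) minus the left one equals $\lambda H$ times

$$0.4+\lambda(0.08-0.04v)-\lambda Hg^2\ \ge\ 0.4+0.07\lambda-\tfrac\lambda4(1.2-0.09\lambda)^2.$$

The last expression has derivative $0.07-\frac14(1.2-0.09\lambda)(1.2-0.27\lambda)<0$ on $[0,2]$. Its value at $2$ is $0.0198>0$. This proves (7).

Let $\tau=\min\{1,(N-K)/K\}$. Use two updates at rate $3\lambda/5$ with probability $\tau$, and one at rate $\lambda$ otherwise. The expected matrix is at most

$$(1-\tau)M_1(\lambda)+\tau M_{4/5}(\lambda)=M_{1-\tau/5}(\lambda).$$

Lemma B.1 and (5) give $\mathrm{Adv}\le\max\{2,\Lambda(1-\tau/5)\}\le100/\tau^2$. This proves part (b). □

## C Proof of Theorem 4.2

### C.1 The Ceiling

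Put $z=(1+\gamma)\kappa$, and note that $\gamma<1$. Write $M=M_z(\lambda)$ and $f_k=\frac12H^\top M^kU_0$, so that $f_K=f(z)$.

**Step 1: compare RL with a mixture that skips updates.** Comparing entries gives

$$M_1(z\lambda)\le(1-z)I+zM.$$

So $N$ RL updates at rate $z\lambda$ have risk at most $\mathbb Ef_J$, where $J\sim\mathrm{Bin}(N,z)$.

**Step 2: bound longer runs.** The matrix $M$ is $3\times3$ and triangular. Each entry of $M^k$ is a sum over index chains with $i\le2$ off-diagonal factors. Each chain is multiplied by $Q_{k-i}$, the sum of all monomials of degree $k-i$ in its $i+1$ diagonal entries $x_0,\dots,x_i\in[0,1]$.

Euler's identity gives

$$(j+1)Q_{j+1}=\sum_ux_u\partial_uQ_{j+1}\le\sum_u\partial_uQ_{j+1}=(j+i+1)Q_j.$$

Thus $f_{k+1}\le\frac{k+1}{k-1}f_k$ for $k\ge2$, and

$$f_k\le\frac{k(k-1)}{K(K-1)}f_K\qquad(k\ge K).$$

**Step 3: bound shorter runs.** Split $U_0$ into its noise coordinate and its two state coordinates. The noise contribution to $f_k$ is nondecreasing in $k$, because $Me_\dagger\ge e_\dagger$. For $k<K$ it is therefore at most $f_K$.

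From the state coordinates, the second moments are at most $X_{0,1}^2+k\lambda^2O_{12}X_{0,2}^2$ and $X_{0,2}^2$. Since $O_{12}\le H_2$ and $\lambda^2H_1\le1$, they contribute at most $(k+1)R_0$. Hence $f_k\le f_K+KR_0$ for $k<K$.

**Step 4: average.** We have $\mathbb EJ=(1+\gamma)K\le2K$, so $\mathbb EJ(J-1)\le4K^2\le8K(K-1)$. Chernoff's bound gives $\Pr(J<K)\le e^{-\gamma^2K/4}$. Therefore

$$R_R\le9f(z)+Ke^{-\gamma^2K/4}R_0.$$

Since $\Lambda(z)>\Lambda(1/2)>9$, inequality (5) proves the stated bound. For the limit, divide by $R_M$, let $K\to\infty$, and then let $\gamma\downarrow0$. □

### C.2 The Matching Example

Take $p_1^\star=1/2$, $v_2=v$, and $\nu=0$. The risk is $\frac18\mathbb EX_1^2+\frac v4\mathbb EX_2^2$.

**Step 1: bound both pure methods.** For every rate, (2) gives

$$\mathbb E[X_2'^2\mid\text{past}]\ge\mu_RX_2^2,\qquad\mu_R=1-\frac v{2(1-3v)}.$$

Hence

$$R_R^{\mathrm{fb}}\ge\tfrac v4\mu_R^NX_{0,2}^2.\tag{8}$$

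An OPD update at a rate in $[0,4]$ replaces $X_1$ by a convex combination of $X_1$ and $h_1$. So, as in the source paper,

$$R_D^{\mathrm{fb}}\ge h_1^2/8\qquad\text{if }0<h_1\le X_{0,1}.\tag{9}$$

Set $\rho=\frac v4\mu_R^N$, $h=(\sqrt{8\rho},0)$, and $X_0=(2h_1,1)$. Both pure risks are at least $\rho$.

**Step 2: compute the mixed risk.** Put $\phi=1-\lambda/4$. At the first state,

$$X_1'=\phi X_1+\lambda wh_1/4-\lambda rA_2b_1b_2X_2.$$

The last term is a martingale difference. Whenever $X_{0,1}=2h_1$, it follows that

$$\mathbb EX_{K,1}^2=\{w+\phi^K(2-w)\}^2h_1^2+\frac{\lambda^2r^2v}8\sum_{k<K}\phi^{2(K-1-k)}\mathbb EX_{k,2}^2.\tag{10}$$

At the second state, $\mathbb EX_{k,2}^2=\mu^k$, where

$$\mu=1-\tfrac v2\big[2\lambda-\lambda^2\{v+r^2(1-4v)\}\big].$$

If $\mu>\phi^2$, summing the geometric series gives

$$w^2\le\frac{R_M}\rho\le(w+2\phi^K)^2+\frac{\mu^K}{\mu_R^N}\Big\{1+\frac{\lambda^2r^2}{16(\mu-\phi^2)}\Big\}.\tag{11}$$

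**Step 3: choose the parameters.** Take $\lambda=1/\kappa\in(1,2]$ and $v=N^{-1/2}$. Then $\phi<3/4$, $\mu\to1$, and

$$\log(\mu^K/\mu_R^N)=-\tfrac12\sqrt N\,(1-r^2/\kappa)+O(1).$$

Since $r^2<\kappa$, this tends to $-\infty$. Thus $R_M/\rho\to w^2$. Also $R_0/R_M=e^{O(\sqrt N)}$, so the sequence meets the conditions of part (a). This proves part (b). □

**A numerical instance.** Take $(K,N)=(4000,5000)$, $v=1/100$, $\lambda=3/2$, and $w=1/5$. Then $\mu=1-0.0079755$ and $\mu_R=1-1/194$, so

$$\mu^K/\mu_R^N\le\exp(-31.902+5000/193)<0.00251.$$

The braces in (11) are below $1.15$. Hence $R_M/\rho<0.043$ and $\mathrm{Adv}^{\mathrm{fb}}>23$.

## D Proof of Theorem 4.3

Here $b_s^2=1/4$ always, and the risk is $\mathbb E\|X\|^2/8$. Take $h=0$, $\nu=0$, and rate $4a$. For any weights $\omega_t\ge0$, the calculation in Appendix A.1 gives

$$\mathbb E\Big[\sum_t\omega_tX_t'^2\ \Big|\ \text{past}\Big]=\sum_tX_t^2\Big\{(1-a)^2\omega_t+a^2r^2\sum_{s<t}\omega_s\Big\}.\tag{12}$$

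Reward noise can only increase the left side.

### D.1 A Lower Bound for Every RL Rule

We construct weights whose support moves by $\sigma=1+1/\ell$ positions per update. Define

$$\psi(x)=\prod_{j=0}^{\ell-1}(x-j)_+,\qquad\Psi(x)=\sum_{j\ge1}\psi(x-j).$$

We claim that, for all real $a$ and $x$,

$$(1-a)^2\psi(x)+a^2\Psi(x)\ge\psi(x-\sigma).\tag{13}$$

The right side vanishes if $x\le\ell$, so assume $x>\ell$.

**Step 1: bound the sum.** Put $\chi(y)=\psi(y)(y-\ell)_+/(\ell+1)$, which equals $y\,\psi(y-1)/(\ell+1)$. For every real $y$,

$$\chi(y)-\chi(y-1)=\psi(y-1)\,\frac{y-(y-1-\ell)_+}{\ell+1}\le\psi(y-1).$$

Telescoping gives $\Psi(x)\ge\chi(x)$.

**Step 2: optimize the rate.** The minimum of $(1-a)^2\psi+a^2\chi$ over $a$ is $\psi\chi/(\psi+\chi)$. At $x$, this equals

$$\psi(x)\frac{x-\ell}{x+1}=\psi(x-1)\frac x{x+1}.$$

**Step 3: absorb the last factor.** For $1\le j\le\ell$, we have $(x-j-1/\ell)_+\le(x-j)\{1-1/(\ell x)\}$. Multiplying over $j$ gives

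$$\psi(x-\sigma)\le\psi(x-1)e^{-1/x}\le\psi(x-1)\frac x{x+1}.$$

This proves (13).

**Step 4: iterate.** Set $\omega_t^{(n)}=\psi(t-\sigma n)$. Since $\psi$ vanishes at nonpositive arguments, $\sum_{s<t}\omega_s^{(n)}=\Psi(t-\sigma n)$. By (12) with $r=1$ and (13), the process

$$\sum_t\omega_t^{(N-k)}X_{k,t}^2,\qquad k=0,\dots,N,$$

is a submartingale under every feedback rule. Using $\omega_t^{(0)}\le T^\ell$, we obtain

$$T^\ell\,\mathbb E\|X_N\|^2\ge\psi(T-\sigma N)X_{0,T}^2\ge(T-\sigma N-\ell)_+^\ell X_{0,T}^2.$$

The hypotheses give $\sigma N\le(1-\gamma/2)T$ and $\ell\le\gamma T/4$. This proves part (a). □

### D.2 An Upper Bound for the Mixture

First take $h=0$. For $\eta>0$, use $\omega_t=(1+\eta)^{t-1}$ in (12). Then $1\le\omega_t\le e^{\eta T}$ and $\sum_{s<t}\omega_s\le\omega_t/\eta$. Hence

$$\mathbb E\|X_K\|^2\le\|X_0\|^2\exp\{-2aK+a^2K+a^2r^2K/\eta+\eta T\}.$$

Choose $\eta=ar\sqrt{K/T}$. The last two terms in the exponent then sum to $2ar\sqrt{KT}$.

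The coordinate $X_1$ enters only its own update, where its multiplier is the constant $1-a$. Restoring $h_1$ therefore shifts $X_{K,1}$ by $w\{1-(1-a)^K\}h_1$ and changes nothing else. The triangle inequality in $L^2$ proves part (b). □

### D.3 Matching the Ceiling

Since $r^2<\kappa$, we can fix $\gamma\in(0,1)$ with $(1-\gamma)\kappa>r^2$. Let $N\to\infty$ through values for which $K=\kappa N$ is an integer. Set

$$T=\lceil N/(1-\gamma)\rceil,\qquad X_0=e_1+e_T,\qquad h=(\gamma/4)^{\ell/2}e_1,\qquad a=T^{-2/3}.$$

The teacher is aligned. For large $T$, part (a) and the argument for (9) bound both pure risks below by $h_1^2/8$.

We have $K/T\to(1-\gamma)\kappa>r^2$, so the exponent in part (b) is $-\Omega(T^{1/3})$. Thus $\limsup R_M\le w^2h_1^2/8$. Finally, $\beta=T/16$ gives $\delta=\max\{a,a^2T\}\to0$. This proves part (c). □

## E Lower Ceilings and Overshooting Teachers

**Proof of Proposition 4.4.** For (a), the diagonal (2) does not depend on $z$ when $v_s=1/4$. A product of three strictly triangular $3\times3$ matrices vanishes, so $f$ has degree at most two. Since $1-w^2\ge r^4$,

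$$f(r^2)-w^2f(0)\ge r^4f(1)\ge r^4R_R.$$

By (4), $R_M\ge w^2R_D+r^4R_R$. The tangent line to $r^4$ at $0.6$ gives

$$(1-r)^2+r^4\ge r^2-1.136r+0.6112\ge0.288>2/7.$$

For (b), run all three methods with the mixed schedule. In the additive reference, the pure runs have final means

$$m^R=\Phi X_0,\qquad m^D=\Phi X_0+(I-\Phi)h,$$

where $\Phi$ is diagonal with entries in $[0,1]$. Let $\Sigma^R$ and $\Sigma^D$ be their covariances. The mixture has mean $rm^R+wm^D$ and covariance $r^2\Sigma^R+w^2\Sigma^D$.

Alignment gives $m_s^Rm_s^D\ge0$. Hence

$$R_M\ge r^2R_R+w^2R_D\ge\tfrac12\min\{R_R,R_D\}.$$

If $\nu=0$, then $\Sigma^R=0$. Each coordinate of the mixed mean is at least as large in magnitude as that of $m^R$. Thus $R_M\ge R_R$. □

**Proof of Proposition 4.5.** Use the model of Appendix C.2 with

$$\lambda=2,\qquad w=1/K,\qquad X_0=(2,v^{-1/2}),\qquad h=(1,-v^{-3/2}).$$

Keep $K$ and $N$ fixed and let $v\to0$. By (8) and (9), both pure risks are eventually at least $1/8$.

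For the mixture, $Z=\sqrt v\,X_2$ starts at one and satisfies

$$Z'=Z-2A_2(rb_2^2+wv)Z-2A_2/K.$$

The factor $rb_2^2+wv$ is independent of $Z$ and tends to zero in $L^2$. So $Z_k$ converges in second moment to $1-2\,\mathrm{Bin}(k,1/2)/K$, and

$$\mathbb EZ_k^2\to(1-k/K)^2+k/K^2.$$

The second state therefore contributes $1/(4K)$ to the limiting risk. By (10), the limiting value of $\mathbb EX_{K,1}^2$ is at most

$$(K^{-1}+2^{1-K})^2+\tfrac12\sum_{j=1}^K4^{1-j}\big(j^2/K^2+1/K\big)=O(1/K).$$

For small enough $v$, the mixed risk is thus $O(1/K)$ with an absolute constant, and $\mathrm{Adv}^{\mathrm{fb}}\ge cK$. □
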